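# Depth and Sample Size Separate in the Growth Function of Piecewise Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many dichotomies a piecewise polynomial network with $W$ parameters and $L$ layers induces on $m$ points, when $m$ exceeds its VC dimension. Counting layer by layer gives a polynomial in $m$ of degree up to $WL$. We reduce the degree to $W$ without weakening the resulting VC dimension bound. For ReLU networks with any wiring above a dense first layer, and enough inputs, we determine the logarithm of the number of dichotomies up to absolute constants. It is $\Theta(\min\{m,\,W\log(2Pm/W)\})$ for all $m\ge W$, where $P$ is the number of paths through the network. This also determines their VC dimension and the worst-case error of consistent learners.

## 1 MOTIVATION

The classical error bounds of the PAC model come from the growth function $\Pi(m)$, the largest number of dichotomies that a class induces on $m$ points [BEHW89]. The VC dimension records only the last $m$ at which $\Pi(m)=2^m$. Here we study what happens afterwards, for a network with $W$ parameters and $k$ computation units in $L$ layers.

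Bartlett, Maiorov and Meir [BMM98] bounded the VC dimension of piecewise polynomial networks by partitioning the parameter space one layer at a time. Each layer contributes up to $W$ to the exponent of $m$. The same holds for the sharper analysis of Bartlett, Harvey, Liaw and Mehrabian [BHLM19]. For piecewise linear units it gives $\log\Pi(m)=O(WL\log m)$ and VC dimension $O(WL\log W)$, and they construct networks of VC dimension $\Omega(WL\log(W/L))$. The method of Goldberg and Jerrum [GJ95] gives instead $\Pi(m)\le m^W2^{O(Wk)}$, where the degree is smaller but every unit is paid for. So depth does multiply the VC dimension. Does it also multiply $\log m$, until $m$ is large enough for the second bound to take over?

We show that it does not. For piecewise linear networks, Theorem 2.1 gives
$$\log\Pi(m)\le W\log(m/W)+O(WL\log W),$$
and it gives a similar bound for every degree. For dense networks the gain appears once $m$ is superpolynomial in $W$, and it reaches a factor of $L$ at $m=W^L$ if $k\ge L^2\log W$. For sparse networks the VC dimension bound itself improves. In the ReLU case, Theorem 2.2 removes the depth altogether in favour of the number $P$ of paths. For example, ReLU networks of fan-out one have VC dimension $O(W\log W)$ at every depth. The bounds of [BHLM19] give $O(W\log^2W)$ for a balanced binary tree and $O(W^2)$ for a general tree.

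Earlier lower bounds that grow with depth use specially designed graphs. Ours allows any wiring above a dense first layer. When that layer holds enough of the parameters, we obtain
$$\mathrm{VCdim}=\Theta(W\log 2P),\qquad \log\Pi(m)=\Theta\big(\min\{m,\ \mathrm{VCdim}+W\log(m/W)\}\big).$$
If it holds only a constant fraction of them, a gap of $\log\log 4P$ remains, which we have not closed.

Several ingredients are borrowed. Charging a cell to at most $W$ of the surfaces that bound it goes back to Warren [War68]; see also [KM97]. Path counts appear in [BHLM19], with a factor exponential in $L$, in a bound on the number of pieces of a univariate network. We also use Brent's balancing of formulas [Bre74], heavy edges [ST83], iterated tent maps [Tel16] and max-min strings [HS17]. For networks with bounded weights, depth and accuracy are known to separate in the covering numbers [OB24]. Our weights are unrestricted.

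## 2 UPPER BOUNDS

We first fix notation. Logarithms are to base 2, and $\mathrm{sgn}(u)$ is $1$ for $u\ge0$ and $0$ otherwise. From here on, all implied constants are absolute.

**Definition 1** *For a class $\mathcal F$ of real functions, $\Pi(m)$ is the maximum over $x_1,\dots,x_m$ of the number of vectors $(\mathrm{sgn}f(x_1),\dots,\mathrm{sgn}f(x_m))$ with $f\in\mathcal F$. The largest $m$ with $\Pi(m)=2^m$ is denoted by $\mathrm{VCdim}$.*

A network is a directed acyclic graph without parallel edges, with $d$ inputs and $k$ computation units, which we simply call units. The units lie in $L$ layers, and edges go upwards and may skip layers. The last layer consists of the output unit, and every unit lies on a path from an input to the output.

The net input of a unit is its bias plus a weighted sum of the values on its incoming edges. The output unit returns its net input. The other units apply a fixed function $\sigma$, which has $p\ge1$ break-points $t_1<\dots<t_p$ and equals a polynomial $\phi_i$ of degree at most $l$ on $[t_{i-1},t_i)$, where $t_0=-\infty$ and $t_{p+1}=\infty$. The ReLU is $\sigma(u)=u_+=\max(u,0)$. The class $\mathcal F$ is obtained by varying the $W$ weights and biases. We use the following quantities.

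- $W_i$ is the number of parameters in layers $1,\dots,i$.
- $q\ge1$ bounds the number of units that feed any one unit.
- $P(v)$ is the number of paths from unit $v$ to the output, and $P$ is the sum of $P(v)$ over the units joined to an input.
- $r$ is the number of edges between units, minus $k-1$.

Both upper bounds rest on a counting lemma for adaptive sign tests.

**Definition 2** *A system of tests on $\mathbf R^n$ is a finite partially ordered set $\mathcal T$, with a strictly increasing map $\mathrm{lev}:\mathcal T\to\{1,\dots,\Lambda\}$. For each test $g$ and each pattern $s\in\{0,1\}^{\mathcal T}$ there is a polynomial $u_g^s$ on $\mathbf R^n$, which depends on $s$ only through its values on the predecessors $\{g':g'<g\}$ of $g$. A pattern $s$ is attained if some $a\in\mathbf R^n$ has $s_g=\mathrm{sgn}(u_g^s(a))$ for all $g$.*

**Lemma 2.1** *Let $\Delta,D\ge1$ and $n_1\le\dots\le n_\Lambda=n\le m$. Suppose that:*

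1. *there are at most $m\Delta^{\Lambda-j}$ tests of level $j$, and a test of level $i$ has at most $\Delta^{i-j}$ predecessors of level $j$;*
2. *the polynomials of level at most $i$ involve only the first $n_i$ variables;*
3. *every polynomial has total degree at most $D$ in $\rho$ distinguished variables, and total degree at most $1$ in the others.*

*Then the number of attained patterns is at most*
$$\left(\frac{em}{n}\right)^n\prod_{i=1}^{\Lambda}(174\Delta)^{n_i}D^{\min(\rho,n_i)}.$$

The sample size occurs once in this bound, however many levels there are. We deduce two theorems.

**Theorem 2.1** *Let $D=1+l+\dots+l^{L-1}$. For every piecewise polynomial network and every $m\ge W$,*
$$\Pi(m)\le\left(\frac{em}{W}\right)^W(174\,pqD)^{W_1+\dots+W_L}.$$

**Theorem 2.2** *For every ReLU network and every $m\ge W$,*
$$\log\Pi(m)=O\big(W\log(m/W)+(W+r\log\log4P)\log2P\big).$$

Solving $2^m\le\Pi(m)$ gives, respectively,
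$$\mathrm{VCdim}=O\Big(\sum_iW_i\log(2pqD)\Big),\qquad \mathrm{VCdim}=O\big((W+r\log\log4P)\log2P\big).$$
The first bound implies the main upper bound of [BHLM19] up to a constant, since $q,L\le k$. Networks whose units have fan-out at most one have $r=0$ and $P\le k$.

The idea of the lemma is as follows. We represent a pattern by the point of its cell nearest to a fixed centre. At most $n$ tests vanish there. We discard all tests except these and their predecessors, release the top level, and move to the nearest point again. The pattern can nearly be recovered from the successive sets of vanishing tests. A new test far below the current level is expensive to name, but it then occupies one of only $n$ places for many steps. This limits the total cost.

PROOF OF LEMMA 2.1 *General position.* Choose a point attaining each attained pattern. Add to every $u_g^s$ a constant $\epsilon_g>0$, small enough that these points attain the same patterns. Choose also a centre $c\in\mathbf R^n$. Apply Sard's theorem to the finitely many maps
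$$a\mapsto(u_g^s(a))_{g\in A},\qquad (a,\mu)\mapsto\Big((u_g^s(a))_{g\in A},\ a-\sum_{g\in A}\mu_g\nabla u_g^s(a)\Big),$$
where $s$ is a pattern and $A\subseteq\mathcal T$. For almost all $(\epsilon,c)$, the shifted polynomials, still written $u_g^s$, have two properties.

First, for every $s$ and $a$, the polynomials $u_g^s$ that vanish at $a$ have independent gradients there. So at most $n_i$ of them have level at most $i$. Second, all real solutions of
$$u_g^s(a)=0\quad(g\in A),\qquad a-c=\sum_{g\in A}\mu_g\nabla u_g^s(a)\tag{1}$$
are nonsingular.

We use the multihomogeneous Bézout theorem [MS87] in this form: $N$ equations in $N$ unknowns, of degree at most $D$ in $\rho'$ of the unknowns and at most $2$ in the rest, have at most $\binom N{\rho'}D^{\rho'}2^{N-\rho'}$ nonsingular solutions. Suppose $A$ consists of at most $n_i$ tests of level at most $i$. Then (1) fixes the last $n-n_i$ coordinates of $a$ and leaves such a system with $N\le2n_i$. Hence it has at most
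$$\beta_i=16^{n_i}D^{\min(\rho,n_i)}$$
real solutions.

Let $\Gamma\subseteq\mathcal T$ be closed under taking predecessors. Say that $a$ *fits* $s$ on $\Gamma$ if, for all $g\in\Gamma$, we have $u_g^s(a)\ge0$ when $s_g=1$ and $u_g^s(a)\le0$ when $s_g=0$. If all levels in $\Gamma$ are at most $i$, a given point fits at most $2^{n_i}$ restrictions $s|_\Gamma$. To see this, choose the values $s_g$ in order of level. Each is forced unless its polynomial vanishes at $a$, and this happens at most $n_i$ times along any sequence of choices.

*The trace of a pattern.* Fix an attained pattern $s$, and put $\Gamma_\Lambda=\mathcal T$ and $E_\Lambda=\emptyset$. For $i=\Lambda,\dots,1$, let $a_i$ be a point nearest to $c$ in the closed set
$$Z_i=\{a:\ a\text{ fits }s\text{ on }\Gamma_i,\ \ u_g^s(a)=0\text{ for }g\in E_i\},$$
and define
$$A_i=\{g\in\Gamma_i:u_g^s(a_i)=0\},\qquad E_{i-1}=\{g\in A_i:\mathrm{lev}(g)<i\}.$$
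Let $\Gamma_{i-1}$ consist of $E_{i-1}$ and all predecessors of tests in $A_i$. This is a subset of $\Gamma_i$, closed under predecessors, with levels at most $i-1$. The set $Z_\Lambda$ is nonempty because $s$ is attained, and $Z_{i-1}$ contains $a_i$. We call $(A_1,\dots,A_\Lambda)$ the *trace* of $s$.

Note that $E_i\subseteq A_i$ and $|A_i|\le n_i$. Near $a_i$, the manifold $\{a:u_g^s(a)=0\text{ for }g\in A_i\}$ lies in $Z_i$. By the Lagrange multiplier rule, $a_i$ solves (1) with $A=A_i$.

The trace determines every $\Gamma_i$, and $\Gamma_0=\emptyset$. Given the trace, $s|_{\Gamma_{i-1}}$ determines the polynomials of the tests in $A_i$. This leaves at most $\beta_i$ possibilities for $a_i$, each of which leaves at most $2^{n_i}$ possibilities for $s|_{\Gamma_i}$. So at most $\prod_i2^{n_i}\beta_i$ patterns share a trace.

*Counting traces.* Put $\theta=1/(2\Delta)$ and $N_i=A_i\setminus E_i$. Give a trace the weight
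$$\left(\frac nm\right)^{|N_\Lambda|}\prod_{i=1}^\Lambda\prod_{g\in N_i}\theta^{\,i+1-\mathrm{lev}(g)}.$$
A test $g\in N_i$ belongs exactly to $A_i,A_{i-1},\dots,A_{\mathrm{lev}(g)}$. The total exponent of $\theta$ is therefore $\sum_i|A_i|$, and each trace has weight at least $(n/m)^n\theta^{\sum_in_i}$.

Next we bound the sum of the weights. Given $A_\Lambda,\dots,A_{i+1}$, the set $N_i$ consists of predecessors of tests in $A_{i+1}$. The factors $\theta^{i+1-\mathrm{lev}(g)}$ of these candidates sum to at most
$$n_{i+1}\sum_{j\le i}(\Delta\theta)^{i+1-j}\le n_{i+1}.$$
Since $\prod(1+x_g)\le e^{\sum x_g}$, summing over all choices of $N_i$ contributes a factor of at most $e^{n_{i+1}}$. Likewise, the factors of the candidates for $N_\Lambda$ sum to at most $(n/m)\sum_jm\Delta^{\Lambda-j}\theta^{\Lambda+1-j}\le n$.

The total weight is thus at most $e^{n+\sum_in_i}$, and there are at most $(em/n)^n(2e\Delta)^{\sum_in_i}$ traces. Multiply by $\prod_i2^{n_i}\beta_i$ and use $64e<174$. ∎

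PROOF OF THEOREM 2.1 Fix $m$ points. For each point, introduce one test for the sign of the output, and $p$ tests for every other unit, comparing its net input with $t_1,\dots,t_p$. The level of a test is the layer of its unit. Its predecessors are the tests for the same point at the ancestors of that unit.

Given a pattern, let a unit use $\phi_{i+1}$ if exactly $i$ of its tests have value $1$. Every net input then becomes a polynomial in the parameters, of degree at most $D$ by induction on the layer. Also by induction, a unit in layer $i$ has at most $q^{i-j}$ ancestors in layer $j$. Every dichotomy is part of an attained pattern, so Lemma 2.1 applies with $\Lambda=L$, $\Delta=pq$, $n_i=W_i$ and $\rho=W$. ∎

PROOF OF THEOREM 2.2 We rewrite the network as a formula of depth $O(\log2P)$ whose leaves have low degree.

*Shortening chains.* Call a non-output unit *idle* if it has only one incoming edge and that edge comes from a unit. Let $v$ be idle, and let $y$ be the output of its nearest non-idle ancestor. On any bounded range of $y$, the output of $v$ has the form
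$$\min(\alpha',\max(\alpha,wy+\gamma))=\big(\alpha'-(\alpha'-\alpha-(wy+\gamma-\alpha)_+)_+\big)_+,\qquad0\le\alpha\le\alpha'.$$
For each idle $v$ with a non-idle successor, attach a private chain of three units to that ancestor, and let the end of the chain feed the non-idle successors of $v$. Then delete the original idle units. This loses no dichotomy, preserves $P$ and $r$, and at most triples $W$. If $m$ is below the new $W$, the bound $\Pi(m)\le2^m$ suffices.

Unfold the new network into a tree, whose nodes are the paths from a unit to the output. Exactly $P$ nodes start at a unit joined to an input, and these include all the leaves. Fewer than $P$ nodes have several children, and runs of idle nodes have length three. So the tree has $O(P)$ nodes.

*Lowering the degree.* At each non-output unit, mark as *heavy* one edge to a successor $v$ with the largest $P(v)$. The other $r$ edges between units are *light*. The value of $P(\cdot)$ at least halves along a light edge, so a path contains at most $\log P$ of them.

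Fix $m$ points, and one parameter vector for each dichotomy. By raising the output bias slightly and then perturbing, we may assume that no output and no weight is zero. Since $(\lambda u)_+=\lambda u_+$ for $\lambda>0$, we may rescale the units, from the top down, to make every heavy weight $\pm1$. Sort the vectors into at most $2^W$ groups by the signs of their weights, and fix a group.

For a tree node $\pi$ starting at $v$, let $\omega_\pi$ be the product of the weights along $\pi$, and let $y_\pi$ be $\omega_\pi$ times the output of $v$. Let $\ell_v$ be the part of the net input of $v$ that comes from its bias and the inputs. According to the sign of $\omega_\pi$, the value $y_\pi$ is the maximum or the minimum of $0$ and
$$\omega_\pi\ell_v+\sum_{\pi'\text{ a child of }\pi}y_{\pi'}.$$
At the root it is this sum itself. So on each point the output is a formula in the binary operations $+,\max,\min$ with $O(P)$ leaves. Each leaf has degree at most $\log P$ in the light weights and at most $1$ in the other parameters.

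*Balancing.* Such a formula with $N\ge4$ leaves has a subformula $y$ with between $N/3$ and $2N/3$ leaves. As a function of $y$, the whole formula is a composition of maps $y+\gamma$, $\max(y,\gamma)$ and $\min(y,\gamma)$. Its value $F(y)$ is therefore $y+C$ clipped to an interval, where $C$ is the sum of the subformulas added on the way to the root. Hence
$$F(y)=\max\big(F(-M),\ \min(F(M),\,y+C)\big)\qquad\text{for }|y|\le M.$$
Choose the constant $M$ large enough for our finitely many points and parameter vectors. Each of $F(-M)$, $F(M)$, $y$ and $C$ has at most $2N/3+1$ leaves. Recursion gives a formula of depth $\Lambda-1=O(\log2P)$, whose leaves are old leaves or constants.

For each point, introduce a test of level $\Lambda$ for the sign of this formula. At each max or min node at distance $i$ from the root, introduce a test of level $\Lambda-1-i$ for the sign of the difference of the two arguments. Order the tests as in the tree. Once the outcomes of the predecessors are given, each argument is a sum of leaves. Apply Lemma 2.1 with $\Delta=2$, $n_i=W$, $\rho=r$ and $D=\lfloor\log2P\rfloor$, and sum over the groups. ∎

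These bounds also sharpen the regression estimate of [BMM98], whose last term is the pseudo-dimension times $(\log m)/m$. Let $|Y|\le1$, clip the network outputs to $[-1,1]$, and let $\hat f$ minimize the empirical quadratic loss on $m\ge W$ independent examples. Write $\tilde L(f)=\mathbf E(f(X)-\mathbf E[Y|X])^2$. By [GKKW02] (Theorem 11.4 and the proof of Theorem 11.5),
$$\mathbf E\tilde L(\hat f)\le2\inf_f\tilde L(f)+O\big((1+\log N)/m\big),$$
where $N$ is the largest empirical $L_1$ covering number on $m$ points at scale $1/(80m)$.

Comparing each output with the multiples of $1/(160m)$ in $[-1,1]$ determines it to this accuracy. Our proofs apply to these $O(m^2)$ comparisons, with a constant subtracted in each output test. The last term is therefore $O((V+W\log m)/m)$, where $V$ is either of the VC dimension bounds above that applies to the network.

## 3 LOWER BOUND

We now show that no wiring wastes its paths. A network with $L\ge2$ has a *dense first layer* if the $h$ units of that layer are joined to all $d$ inputs and have the same successors, and no other unit is joined to an input. The rest of the graph is arbitrary.

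**Theorem 3.1** *Consider a ReLU network with a dense first layer and $d\ge5$, and put $n=h\lfloor(d-2)/3\rfloor$. Then*
$$\mathrm{VCdim}=\Omega(dh\log2P),\qquad\text{and}\qquad\Pi(m)\ge(m/n)^n\quad\text{for }m\ge n.$$

For a target in $\mathrm{sgn}(\mathcal F)$ and $m$ random examples, consider the largest error of a function in $\mathrm{sgn}(\mathcal F)$ consistent with the examples. Let $\mathrm{err}(m)$ be the supremum of its expectation over all targets and distributions.

**Corollary 3.1** *Suppose in addition that $dh\ge W'\log\log4P$, where $W'$ is the number of parameters outside the first layer. Then $\mathrm{VCdim}=\Theta(W\log2P)$, and for all $m\ge W$, both $\log\Pi(m)$ and $m\cdot\mathrm{err}(m)$ are*
$$\Theta\big(\min\{m,\ W\log(2Pm/W)\}\big).$$

For each wiring, the extra hypothesis holds once $d$ is large enough. The best worst-case expected error of any learner is $\Theta(\min\{1,\mathrm{VCdim}/m\})$ [HLW94]. So all consistent learners for these networks are optimal up to a constant precisely as long as $m\le W(2P)^{O(1)}$.

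As in [BMM98], the first layer stores the labels and the later layers read them out. The difficulty is to do the reading on a graph that we cannot choose. Let $T(z)=1-|2z-1|$. Its $j$-th iterate $T^j$ has $2^j$ linear pieces of equal length on $[0,1]$, which alternately rise from $0$ to $1$ and fall back.

**Lemma 3.1** *Every ReLU network with one input and $P$ paths can compute $T^j$ on $[0,1]$ for some $j\ge0$ with $j+1\ge(\log2P)/600$.*

PROOF For a nonempty set $B$ of units, let $G[B]$ be the network induced on $B$ and its descendants, with one input $z\in[0,1]$ joined to each unit of $B$. Let $J(B)$ be the largest $j$ such that $G[B]$ can compute $T^j$.

A unit *receives* a function of $z$ if that function is an affine combination of its incoming values. With a large bias, a unit can relay any function it receives to its successors. Weights that we do not mention are zero. If the units of $G[B]$ outside $G[B']$ can be set so that every unit of $B'$ receives $T^j$ from outside $G[B']$, then
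$$J(B)\ge j+J(B').\tag{2}$$

We need three facts. In the first two, $N=2^j$.

(a) *If a tree directed towards its root contains $b\ge1$ units of $B$, and $N\le\lceil\sqrt b\,\rceil$, then its non-root units can be set so that the root receives $T^j$.*

The case $N=1$ is a relay. Otherwise, $N$ of the $b$ units are pairwise incomparable in the tree, or $N$ of them lie on one path. In the first case let them output $(z-i/N)_+$ for $0\le i<N$. The function $T^j$ is a linear combination of these, and the tree relays the partial sums.

In the second case call the units $v_1,\dots,v_N$, in order, and let $\ell_i$ be the affine function that gives the $i$-th piece of $T^j$. Put $g_1=\ell_1$. Let $g_i=\min(g_{i-1},\ell_i)$ for even $i$, and $g_i=\max(g_{i-1},\ell_i)$ for odd $i>1$. By induction, $g_i$ equals $T^j$ on $[0,i/N]$ and $\ell_i$ beyond, so $g_N=T^j$. If $v_i$ receives $g_i$ and outputs $(\pm(g_i-\ell_{i+1}))_+$ with the appropriate sign, then $v_{i+1}$, which also sees $z$, receives $g_{i+1}$.

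(b) *Suppose $w$ has edges from $N$ units lying on disjoint paths that start in $B$ and avoid $w$. Then the units on these paths can be set so that $w$ receives $T^j$.*

Number the $N$ units from $0$ in topological order, and let the $i$-th output $(z-i/N)_+$. This is possible along each path, since $((z-t)_+-t')_+=(z-t-t')_+$ for $t'\ge0$.

(c) *If some integers, each at least $2$, have sum at least $M>0$, then for some $i\ge1$ at least $M8^{-i}$ of them lie in $[2^i,2^{i+1})$.* This holds because $\sum_{i\ge1}2^{i+1}8^{-i}<1$.

Call $(B,Q)$ *admissible* if $P(v)\ge Q>0$ for all $v\in B$. Put $\Phi(B,Q)=40\log|B|+\log Q$ and $K=2^{22}$.

**Claim.** *If $(B,Q)$ is admissible and $Q>K$, then there are an admissible $(B',Q')$ and a $j\ge0$ that satisfy (2), with $Q'\le Q/K$ and $\Phi(B',Q')\ge\Phi(B,Q)-600j$.*

Let $b=|B|$, and let $X$ be the set of units of $G[B]$ with $P(v)\ge Q/K$. It contains $B$ and does not contain the output. Since $P(\cdot)$ never increases along an edge, no path leaves $X$ and returns. An *end* is a unit of $X$ with no successor in $X$. A *routing* chooses a successor in $X$ for every other unit of $X$, and so partitions $X$ into trees rooted at the ends. In Cases 1 to 3, $B'$ is a set of ends and $Q'=Q/K$. Each case assumes that the earlier ones fail.

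*Case 1: there are at least $1.5b$ ends.* Relay $z$ to all of them and take $j=0$. The potential $\Phi$ does not fall, since $40\log1.5>22$.

*Case 2: in some routing, at least $b/20$ units of $B$ share a tree with another unit of $B$.* By (c), for some $i\ge1$ at least $8^{-i}b/20$ trees each contain at least $2^i$ units of $B$. By (a), their roots can receive $T^j$ with $j=\max(1,\lfloor i/2\rfloor)$. Since $i\le3j$, we have $|B'|\ge2^{-14j}b$. So $\Phi$ falls by at most $560j+22$.

For the remaining cases, fix a routing. More than $0.95b$ units $s\in B$ are the only unit of $B$ in their tree. The *rail* of such an $s$ is its path to its root $R(s)$. These rails are disjoint. Say that $s$ *branches* if some unit $u_s$ on its rail has a second successor $w_s\in X$. In that case fix such a pair, and let $R'(s)$ be the root of the tree containing $w_s$.

*Case 3: at least $0.9b$ units branch.* We first show that at least $b/10$ of them have $R'(s)=R(s)$. Suppose not, so that more than $0.8b$ have $R'(s)\ne R(s)$. Call an end *spare* if it is not $R(s)$ for any branching $s$. There are fewer than $0.6b$ spare ends. Hence more than $0.2b$ branching units $s$ have a branching partner $s'\ne s$ such that either $R'(s)=R(s')$, or $R'(s)=R'(s')$ is spare.

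Now reroute each $u_s$ to $w_s$, independently with probability $1/2$. In the first situation, $s$ and $s'$ share a tree if $u_s$ is rerouted and $u_{s'}$ is not. In the second, they do so if both are rerouted. The expected number of units of $B$ that share a tree thus exceeds $b/20$, contrary to the failure of Case 2.

If $R'(s)=R(s)$, then two paths from $u_s$ meet again among the units of the tree of $s$. There are no parallel edges, so one of them has an interior unit before they first meet. Let that unit compute $(z-1/2)_+$, and let the other path relay $z$. Then $R(s)$ can receive $T(z)=2z-4(z-1/2)_+$. We take $j=1$ and $|B'|\ge b/10$, and $\Phi$ falls by less than $600$.

*Case 4: more than $b/20$ of the units with a rail do not branch.* This is the only remaining possibility. For such an $s$, every edge out of a unit of its rail is either an edge of the rail or leaves $X$. Let $y_1\ge y_2\ge\cdots$ be the values of $P(\cdot)$ at the heads of the edges that leave, one for each edge, padded with zeros. Then $y_1<Q/K$ and $\sum_ty_t=P(s)\ge Q$. So $y_{2^i}\ge Q4^{-i}$ for some $i\ge21$, since otherwise the sum would be at most $Q/2+Q2^{-20}$.

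As $\sum_{i\ge21}i^{-2}<1/20$, one value of $i$ serves at least $b/i^2$ rails. Keep these rails, and the first $2^i$ leaving edges of each. Let $H$ be the set of heads of the kept edges, and put $Q'=Q4^{-i}$. If $|H|\ge2^{i/4}b$, relay $z$ to $B'=H$ and take $j=0$. Then $\Phi$ rises by at least $8i$.

Suppose instead that $|H|<2^{i/4}b$. While some $w\in H$ has at least $2^{i/4}$ kept edges from unclaimed rails, let $e_w$ be the number of these edges, and let $w$ claim the rails they come from. At the end, fewer than $2^{i/2}b$ kept edges come from unclaimed rails. So fewer than $2^{-i/2}b\le b/(2i^2)$ rails are unclaimed, and
$$\sum_we_w\ge b/(2i^2)\ge2^{-i}b.$$
By (c), for some $j\ge1$ the set $B'=\{w:2^j\le e_w<2^{j+1}\}$ has at least $2^{-i}8^{-j}b$ elements. By (b), each of them can receive $T^j$ from its own rails. Since $e_w\ge2^{i/4}$, we have $i\le8j$. Thus $|B'|\ge2^{-11j}b$ and $Q'\ge2^{-16j}Q$, and $\Phi$ falls by at most $456j$. This proves the claim.

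If $Q\le K$, apply (a) to a spanning tree of $G[B]$ rooted at the output. It gives $J(B)\ge\frac12\log|B|-1$, and hence
$$\Phi(B,Q)\le600J(B)+102.$$
The claim extends this inequality to all admissible pairs by induction, since each step divides $Q$ by at least $K$.

Finally, order the units joined to the input by decreasing $P(v)$. These values sum to $P$, so for some $b$ the $b$-th is at least $Q=P/(2b^2)$. The first $b$ units form a set $B$ with $\Phi(B,Q)\ge\log P-1$. As $G[B]$ is a subnetwork of the given network, the lemma follows. ∎

PROOF OF THEOREM 3.1 Let $z$ be the sum of the outputs of the first layer. All successors of that layer receive $z$, so the later layers can act as a one-input network with $P_0=P/h$ paths. By Lemma 3.1, they can output $T^j(z)-1/2$ with $j+1\ge(\log2P_0)/600$. Consider the points
$$(2^{t-j}e_i,\ y,\ y^2),\qquad0\le t\le j,\quad1\le i\le d-2,\quad1\le y\le h,$$
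where $e_i$ is the $i$-th unit vector of $\mathbf R^{d-2}$. Give the $v$-th unit of the first layer the net input $\sum_{i\le d-2}a_{v,i}x_i-(y-v)^2$, with $a_{v,i}\in(0,1)$. This is affine in the coordinates of the point. Only unit $y$ has a nonzero output, so $z=2^{t-j}a_{y,i}$ and $T^j(z)=T^t(a_{y,i})$.

The map $T$ sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. So $a_{y,i}$ can be chosen to give the numbers $T^t(a_{y,i})-\frac12$, $0\le t\le j$, any prescribed signs. The points are therefore shattered, and $\mathrm{VCdim}=\Omega(dh\log2P_0)$.

The later layers can also output $z$ minus a small constant. On a finite set, this realizes any union of $h$ half-spaces. For $d\ge4$ such unions have VC dimension $\Omega(dh\log h)$ ([CMK19], Theorem 1). Since $\log2P=\log2P_0+\log h$, the first assertion follows.

For the second, split the first $d-2$ coordinates into $\lfloor(d-2)/3\rfloor$ blocks of three, ignoring any that remain. For $1\le t\le M$, take the point with $(1,t,t^2)$ in block $i$, with $(y,y^2)$ in the last two places, and with zeros elsewhere. This gives $n$ groups of $M$ points, indexed by $(y,i)$. For any $t_{v,i}\in\{0,\dots,M\}$, unit $v$ can be given the net input
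$$\tfrac12-(t-t_{v,i})^2-(y-v)^2$$
on these points. Thus the network can label positively one chosen point, or none, in each group. Taking $M=\lfloor m/n\rfloor$ gives $\Pi(m)\ge(M+1)^n\ge(m/n)^n$. ∎

PROOF OF COROLLARY 3.1 We have $r\le W'$, and both $n$ and $dh$ are $\Theta(W)$. The statements on $\mathrm{VCdim}$ and $\Pi(m)$ follow from Theorems 2.2 and 3.1, together with $\min\{m,\mathrm{VCdim}\}\le\log\Pi(m)\le m$.

For $\epsilon m\ge8$, the probability that some consistent function has error above $\epsilon$ is at most $2\Pi(2m)2^{-\epsilon m/2}$ [BEHW89]. Integrating over $\epsilon$ gives the upper bound on $\mathrm{err}(m)$.

In view of the lower bound $\Omega(\min\{1,\mathrm{VCdim}/m\})$ of [HLW94], it remains to show that $\mathrm{err}(m)=\Omega((\ln x)/x)$, where $x=m/n\ge3$. We use a coupon collector argument, as in [AO07]. Take the uniform distribution on the $n$ groups above, with $M=\lceil4x/\ln x\rceil$, and let the target be identically $0$.

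The sample misses a given point with probability $(1-1/(nM))^m\ge e^{-2x/M}\ge x^{-1/2}$. The number of points missed in a group therefore has mean at least $4\sqrt x/\ln x>5$. Misses are pairwise negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, each group contains a missed point with probability at least $4/5$. Label one missed point positively in every group that has one. The resulting function is consistent with the sample, and its expected error is at least $4/(5M)$. ∎
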